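\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Global Guarantees for Distributionally Robust\\ Feature Learning with Sub-Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
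We study how to choose a few linear features and a nonlinear head so as to minimize the worst-case squared error over all distributions whose density ratio to the training law is at most $e^k$. We give a global guarantee for this non-convex problem. Our method repeatedly fits a least-squares head under the worst-case distribution and adds the leading principal components of that distribution as features. Suppose that the covariates in $\R^d$ are sub-Gaussian and the labels have a bounded fourth moment. Using at most $k^2$ features, the method comes within $O(\sqrt r)$, uniformly in $k$, of the root worst-case error of the best $1$-Lipschitz predictor with $r$ features and bounded intercept. For fixed $k$ it needs $O(d)$ samples and polynomial time. Statistical query algorithms need complexity $d^{\Omega(r)}$ to improve the order $\sqrt r$. Suppose further that translating the covariates has at most quadratic cost in relative entropy, as for any sub-Gaussian law smoothed by Gaussian noise. Then variants of the method learn Lipschitz bias-free ReLU networks of any depth on $r$ features under bounded noise, and agnostically learn bounded-degree polynomials on $r$ features up to a constant factor. The sample size is again linear in $d$, and the covariate law need not be Gaussian, symmetric or known. Our constants grow at least exponentially in the remaining parameters.
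\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the distributionally robust feature learning problem
\begin{equation}\label{eq:problem}
\min_{\dim U\le r}\ \min_{f\in\cH(U)}\ \cR\big(Y-f(X)\big),\qquad \cR(F):=\sup_{Q:\ dQ/dP\le e^k}\big(\E_Q F^2\big)^{1/2},
\end{equation}
where $P$ is the training law of $(X,Y)\in\R^d\times\R$. The subspace $U$ holds the features, and $\cH(U)$ is a convex class of heads that see $x$ only through its projection $\Pi_Ux$. The integer $k\ge2$ measures risk aversion: $\cR^2$ is the conditional value-at-risk of the squared error at level $e^{-k}$. We want to compete with the global minimum of \eqref{eq:problem} in polynomial time, with a number of samples linear in $d$.

\medskip\noindent\textbf{Motivation.} Chen, Balasubramanian and Ghadimi \cite{CBG} proposed to learn features that withstand covariate shift by placing a risk-averse objective above a least-squares head. They showed how to find stationary points of the resulting bi-level problem, and observed good test error on multi-index data. This leaves open whether risk aversion can provably find the right features. Stationarity does not settle the question. Let $X$ be standard Gaussian, and let $Y$ be the Hermite polynomial of degree $D\ge2$ in $\langle u,X\rangle$, with $|u|=1$. The least-squares fit on a subspace $V$ has size $O(|\Pi_Vu|^D)$, so every $V$ orthogonal to $u$ is stationary and useless.

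\medskip\noindent\textbf{Why risk aversion helps.} We show that the missing features can be read from the covariance of the worst-case distribution. Let $S$ be the current feature space and $f^*$ a good predictor with feature space $U$. The argument has three parts. First, minimax duality gives one distribution $Q$ under which \emph{every} head on $S$ incurs the minimax risk. This includes the unknown head $f^*\circ\Pi_S$. If that risk is large, $Q$ must therefore have a large second moment along $\Pi_{S^\perp}U$. Second, reweighting a sub-Gaussian law by at most $e^k$ can inflate at most $k$ directions beyond a constant. The top $k$ principal components of $Q$ thus capture a definite part of $U$, whatever the dependence among the covariates. Third, if translations of $X$ are cheap in relative entropy, a small robust risk forces accuracy out to radius of order $\sqrt k$. This identifies homogeneous and polynomial targets.

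\medskip\noindent\textbf{Related Works.} Global guarantees for distributionally robust learning are known for a single neuron \cite{LKDD,CLKD}. For several features and general links, most of the theory assumes Gaussian covariates. There, the cost of online gradient descent is governed by the information exponent \cite{BGJ}, and correlational query bounds indicate a cost of $d^{D/2}$ samples for polynomials of degree $D$ \cite{DLS}. Nonlinear use of the labels does better. Chen and Meka \cite{CM} learn non-degenerate low-rank polynomials from $\tilde O(d)$ noiseless samples. Chen, Klivans and Meka \cite{CKM} show that learning bias-free ReLU networks is fixed-parameter tractable, and \cite{DIKR} extends this to homogeneous Lipschitz functions. The exponent of $d$ for general Gaussian multi-index models is identified in \cite{DLB}, and \cite{ZWFL} analyzes gradient training for generic links. These analyses use the independence of the relevant and irrelevant coordinates, which a covariate shift can destroy.

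Beyond the Gaussian case, \cite{ZPB} treats single-index models under spherical or nearly Gaussian laws. The smoothed learners of \cite{CKKMS} allow sub-Gaussian covariates, with an exponent of $d$ that grows with the other parameters. The recent work \cite{DKM} treats functions of halfspaces and multiclass linear classifiers under log-concave laws.

Two of our ingredients come from this literature. Running PCA on samples with large labels or residuals is the filtered PCA of \cite{CM,CKM}. Growing a subspace whose directions merely correlate with the target follows \cite{DIKZ,DIKR}. What we add is the choice of the filter by duality, and an analysis in which entropy bounds replace independence.

Our contributions are the following; Table~\ref{tab} compares them with earlier work.
\begin{itemize}
\item For sub-Gaussian covariates, labels with a bounded fourth moment and Lipschitz heads, we attain the optimal value of \eqref{eq:problem} up to $O(\sqrt r)$, using $k^2$ features (Theorem~\ref{thm:main}). Appendix~\ref{sec:sq} gives a statistical query lower bound of the same order.
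\item Under an additional translation condition, we recover homogeneous Lipschitz functions (Theorem~\ref{thm:relu}) and agnostically learn low-rank polynomials up to a constant factor (Theorem~\ref{thm:poly}). Both outputs have at most $r$ features, and the link needs no non-degeneracy condition. We know of no earlier polynomial-time method with near-linear sample size for either class under such covariates.
\item Under the same conditions and with polynomial features, we approximate the global optimum of the bi-level mean-semideviation problem of \cite{CBG} within a constant factor, up to a small additive error (Corollary~\ref{cor:bilevel}).
\end{itemize}
Section~\ref{sec:alg} sets out the assumptions and algorithms, Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:app} returns to covariate shift.

\begin{table}[t]\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
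Result & Target & Covariates & Samples & Guarantee\\\hline
\cite{CM} & non-degenerate polynomial & Gaussian & $\tilde O(d)$ & recovery\\\hline
\cite{CKM} & bias-free ReLU network & Gaussian & $\tilde O(d)$ & small $L^2$ error\\\hline
\cite{DIKR} & homogeneous Lipschitz & Gaussian & $\mathrm{poly}(d)$ & small $L^2$ error\\\hline
\cite{DLB} & generative leap at most $2$ & Gaussian & $O(d)$ & subspace recovery\\\hline
Theorem \ref{thm:main} & Lipschitz & Assumption \ref{a:sg} & $O(d)$ & robust optimum $+\,O(\sqrt r)$\\\hline
Theorem \ref{thm:relu} & homogeneous Lipschitz & Assumptions \ref{a:sg}, \ref{a:shift} & $O(d)$ & pointwise error\\\hline
Theorem \ref{thm:poly} & polynomial & Assumptions \ref{a:sg}, \ref{a:shift} & $O(d)$ & agnostic, constant factor\\\hline
\end{tabular}
\caption{Polynomial-time learning of functions of $r$ features. Sample sizes show only the dependence on $d$. The accuracy and all other parameters are fixed.}\label{tab}
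\end{table}

\section{Preliminaries and Methodology}\label{sec:alg}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{L^q}$ for norms under $P$, and $G$ for an independent standard Gaussian vector. We abbreviate $f(X)$ to $f$. Fix $L,B\ge1$.

\begin{assumption}\label{a:sg}
For all $u\in\R^d$, $\log\E e^{\langle u,X\rangle}\le L(1+|u|^2)$.
\end{assumption}
\begin{assumption}\label{a:shift}
For all $u\in\R^d$, $\mathrm{KL}\big(\mathrm{Law}(X+u)\,\|\,\mathrm{Law}(X)\big)\le L(1+|u|^2)$.
\end{assumption}

Both assumptions hold, with $L$ independent of $d$, in the following cases.
\begin{itemize}
\item $X=Z+\varsigma G$, where $Z$ is any vector satisfying Assumption~\ref{a:sg} and $\varsigma>0$ is fixed. By data processing, the divergence is at most $|u|^2/(2\varsigma^2)$.
\item $X$ is centered with density $e^{-\psi}$ and $\kappa^{-1}I\preceq\nabla^2\psi\preceq\kappa I$. The divergence is $\E[\psi(X+u)-\psi(X)]\le\kappa|u|^2/2$.
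\item Mixtures of such laws with a common $L$, by joint convexity, and their reweightings by any density with values in $[1/b,b]$. Reweighting turns a divergence $K$ into at most $2\log b+b(K+1)$.
\end{itemize}
Assumption~\ref{a:shift} excludes compactly supported laws. Theorem~\ref{thm:main} does not use it.

A function has \emph{rank at most $s$} if $f=f\circ\Pi_S$ for some subspace with $\dim S\le s$. Among functions with $f=f\circ\Pi_S$, let $\cL(S)$ be the $1$-Lipschitz ones with $|f(0)|\le B$, and let $\cP(S)$ be the polynomials of degree at most $D$. Put $\|p\|_\gamma=(\E p(G)^2)^{1/2}$. Given $n$ independent samples $(x_i,y_i)$, define
\[
\cW=\Big\{w\in[0,e^k/n]^n:\sum_iw_i=1\Big\},\qquad \|F\|_w^2=\sum_iw_iF(x_i,y_i)^2,\qquad \hR(F)=\max_{w\in\cW}\|F\|_w .
\]
Thus $\hR$ is $\cR$ for the empirical law, and the first lemma applies to both.

\begin{lemma}\label{lem:risk}
$\cR$ is a seminorm that is monotone in $|F|$. For $q\ge2$,
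\begin{equation}\label{eq:ru}
\cR(F)^2=\min_{t\ge0}\big\{t+e^k\,\E(F^2-t)_+\big\},\qquad \|F\|_{L^2}\le\cR(F)\le e^{k/q}\|F\|_{L^q}.
\end{equation}
If $P(|F|\ge\tau)\ge e^{-k}$, then $\cR(F)\ge\tau$. Also, $P(|F|>\cR(F))<e^{-k}$.
\end{lemma}
\begin{proof}
The identity is the standard formula for conditional value-at-risk \cite{RU,SDR}. The upper bound follows from $\E_Q|F|^q\le e^k\E|F|^q$. For the last two claims, condition $P$ on the event in question. The rest is immediate from the definition.
\end{proof}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{a:sg}, there is $C=C(L)$ such that every matrix $A$ and $q\ge2$ satisfy
\begin{equation}\label{eq:mom}
\big\||AX|\big\|_{L^q}\le C\sqrt q\,\|A\|_F .
\end{equation}
Under Assumption~\ref{a:shift}, every Borel set $\mathcal A$ and every random vector $\Xi$ independent of $X$ satisfy
\begin{equation}\label{eq:shift}
\Pr(X+\Xi\in\mathcal A)\,\log\frac1{P(X\in\mathcal A)}\le L+1+L\,\E|\Xi|^2 .
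\end{equation}
\end{lemma}
\begin{proof}
For a unit vector $v$, Chernoff's bound gives $P(\langle v,X\rangle\ge t)\le e^{L-t^2/(4L)}$. This proves \eqref{eq:mom} for one row, and Minkowski's inequality in $L^{q/2}$ adds the rows. By convexity, the divergence of $X+\Xi$ from $X$ is at most $L(1+\E|\Xi|^2)$. By data processing, it is at least the left side of \eqref{eq:shift} minus $\log2$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $p\in\cP(W)$ with $\dim W\le s$ and $s\ge1$. Then $\E p(G)^4\le9^D\|p\|_\gamma^4$ and $\E|\nabla p(G)|^2\le D\|p\|_\gamma^2$. Moreover, there is $C=C(D)$ such that $q(z)=p(a+tz)$ satisfies
\begin{align}
\|q\|_\gamma&\le Cs^{D/2}(1+|\Pi_Wa|+t)^D\|p\|_\gamma&&(t\ge0),\label{eq:aff}\\
\|p\|_\gamma&\le Cs^{D/2}\big(1+(1+|\Pi_Wa|)/t\big)^D\|q\|_\gamma&&(t>0).\label{eq:affinv}
\end{align}
At $t=0$, \eqref{eq:aff} bounds $|p(a)|$.
\end{lemma}
\begin{proof}
The first bound is Gaussian hypercontractivity \cite{Janson}, and the second follows from the Hermite expansion. In orthonormal coordinates on $W$, let $|p|_1$ be the sum of the absolute monomial coefficients. There are at most $(s+1)^D$ normalized Hermite polynomials of degree at most $D$, each with $|\cdot|_1\le C$. Hence $\|p\|_\gamma\le C|p|_1$ and $|p|_1\le Cs^{D/2}\|p\|_\gamma$. Since $|q|_1\le(1+|\Pi_Wa|+t)^D|p|_1$, we get \eqref{eq:aff}. Applying it to the inverse substitution gives \eqref{eq:affinv}.
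\end{proof}

All our methods are built from Algorithm~\ref{alg:wpc}. Algorithm~\ref{alg:lip} iterates it with Lipschitz heads.

\begin{algorithm}[ht]
\caption{\texttt{WPC}: Worst-case Principal Components}\label{alg:wpc}
\begin{algorithmic}[1]
\REQUIRE Samples $(x_i,y_i)_{i\le n}$, subspace $S$, heads $\cH(S)$, level $k$, tolerance $\zeta>0$.
\STATE Find $f\in\cH(S)$ and $w\in\cW$ with
\begin{equation}\label{eq:saddle}
\hR(y-f)\le\inf_{g\in\cH(S)}\|y-g\|_w+\zeta .
\end{equation}
\STATE Let $E\subseteq S^\perp$ be spanned by $k$ leading eigenvectors of $\Sigma=\sum_iw_i(\Pi_{S^\perp}x_i)(\Pi_{S^\perp}x_i)\T$. If $\dim S^\perp\le k$, let $E=S^\perp$.
\RETURN $f$ and $S^+=S\oplus E$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Robust feature learning with Lipschitz heads}\label{alg:lip}
\begin{algorithmic}[1]
\STATE Draw $n$ samples and set $S_0=\{0\}$.
\STATE For $j=0,\dots,k-1$, run \texttt{WPC} on these samples with $S_j$, $\cL(S_j)$ and $\zeta=1$, obtaining $f_j$ and $S_{j+1}$.
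\RETURN the pair $(\hat f,\hat S)=(f_j,S_j)$ with the smallest $\hR(Y-f_j)$.
\end{algorithmic}
\end{algorithm}

Step 1 of \texttt{WPC} is a bi-level problem, with the adversary $w$ above a weighted least-squares head. In \cite{CBG} the head is fitted under $P$. Refitting it under $w$ is what makes \eqref{eq:saddle} hold against all heads at once.

The function $\|y-f\|_w^2$ is linear in $w$ and convex quadratic in the values $f(x_i)$. For $\cP(S)$, these values range over a subspace. For $\cL(S)$, they range, together with $f(0)$, over the polytope of pairwise Lipschitz constraints, and McShane's formula extends them to $\R^d$. So Step 1 asks for a primal-dual pair with gap $\zeta^2$ in a convex program of polynomial size. We count running time in real arithmetic with exact eigendecompositions.

For polynomials, we restart on the residual and cut the rank back to $r$. Given a polynomial $F$, let $V$ be spanned by $r$ leading eigenvectors of $\E[\nabla F(G)\nabla F(G)\T]$, and put $\mathrm{Prune}(F)(x)=\E F(\Pi_Vx+\Pi_{V^\perp}G)$. This is a version of the truncated higher-order SVD \cite{DDV}. It uses only the coefficients of $F$.

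\begin{algorithm}[ht]
\caption{Robust feature learning with polynomial heads}\label{alg:poly}
\begin{algorithmic}[1]
\STATE Set $F_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $S_0=\{0\}$. For $j=0,\dots,J-1$, obtain $S_{j+1}$ by running \texttt{WPC} with $S_j$, $\cP(S_j)$ and $\zeta=\epsilon$ on $n$ fresh samples of $(X,Y-F_t(X))$.
\STATE On $n$ further such samples, fit $\hat h\in\cP(S_J)$ by ordinary least squares. Set $F_{t+1}=\mathrm{Prune}(F_t+\hat h)$.
\ENDFOR
\RETURN $F_T$ and the subspace $\hat V$ used in the last pruning.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
Throughout, $1\le r\le d$. The first theorem assumes no model for the labels.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{a:sg} holds and $\E Y^4\le B^4$. There are $C=C(L)$ and $C'=C'(L,B)$ such that, if
\begin{equation}\label{eq:n}
n\ge e^{C'k}d+e^{C'k^3},
\end{equation}
then for each $r$, with probability at least $0.9$, the output of Algorithm~\ref{alg:lip} satisfies
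\[
\cR(Y-\hat f)\le\inf_{\dim U\le r}\ \inf_{f\in\cL(U)}\cR(Y-f)+C\sqrt r .
\]
The predictor $\hat f$ has rank at most $k^2$.
\end{theorem}

The excess does not grow with $k$. In contrast, the best constant predictor has excess of order $\sqrt k$ already for a linear target and Gaussian $X$. The theorem is thus informative for $k\gg r$, and its accuracy relative to the scale $\sqrt k$ improves as risk aversion grows. For homogeneous targets, rescaling turns this relative accuracy into a small error on typical inputs.

We use the following post-processing. Take a $k^{-1/2}$-net, for the distance $\|\Pi_V-\Pi_{V'}\|_\op$, of the subspaces of $\hat S$ of dimension at most $r$. Choose $V$ in the net and $g\in\cL(V)$ that minimize $\hR(Y-g)$ to within $1$. With $R=\sqrt{k/(8L)}$, return
\[
\tilde f(x)=\frac{|\Pi_Vx|}{R}\,g\Big(\frac{R\,\Pi_Vx}{|\Pi_Vx|}\Big),\qquad \tilde f(x)=0\ \text{ if }\ \Pi_Vx=0 .
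\]

\begin{theorem}\label{thm:relu}
In the setting of Theorem~\ref{thm:main}, suppose also that Assumption~\ref{a:shift} holds and $k\ge\max\{2r,8(L+1)\}$. Let $f^*\in\cL(U)$, $\dim U\le r$, satisfy $f^*(tx)=tf^*(x)$ for all $t\ge0$. Then there is $C=C(L)$ such that, with probability at least $0.9$,
\[
|\tilde f(x)-f^*(x)|\le C\,\frac{\cR(Y-f^*)+\sqrt r}{\sqrt k}\,|\Pi_{U+V}x|\qquad\text{for all }x\in\R^d .
\]
\end{theorem}

This covers every $1$-Lipschitz bias-free ReLU network whose first layer has rank at most $r$, whatever its depth and width. If $|Y-f^*(X)|\le\sigma$, with noise that may depend on $X$, the prefactor is at most $\epsilon$ for some $k=O((r+\sigma^2)/\epsilon^2)$.

\begin{theorem}\label{thm:poly}
Suppose that Assumptions~\ref{a:sg} and \ref{a:shift} hold and $\E Y^2\le1$. There are $k$, $J$ and $C$, depending only on $(r,D,L)$, with the following property. Let $\epsilon\in(0,1/2]$, $T=\lceil\log_2(1/\epsilon)\rceil$ and $n\ge C(d+\log T)$. For each polynomial $f^*$ of degree at most $D$ and rank at most $r$, with probability at least $0.9$, the output of Algorithm~\ref{alg:poly} satisfies
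\[
\|F_T-f^*\|_\gamma+\|F_T-f^*\|_{L^4}\le C\big(\|Y-f^*\|_{L^2}+\epsilon\big).
\]
\end{theorem}

\noindent\textbf{Sample complexity.} Theorems~\ref{thm:main} and \ref{thm:relu} use $O(d)$ samples for fixed $k$. Theorem~\ref{thm:poly} uses $T(J+1)n=O((d+\log T)\log(1/\epsilon))$ samples. Linear growth in $d$ is already necessary for noiseless linear targets. Running times are polynomial in the sample size, with an absolute exponent. The post-processing contributes a further factor $k^{O(rk^2)}$.

\medskip\noindent\textbf{Role of the noise.} The theorems treat all noise as misspecification. In particular, they do not give a vanishing error under additive Gaussian noise of fixed variance.

\subsection{Proof of Theorem~\ref{thm:main}}
Here and in the next subsection, $C$ depends only on $L$. We first limit how much the adversary can inflate the covariates. Put $C_0=32L(L+10)$.

\begin{lemma}\label{lem:spec}
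Suppose that Assumption~\ref{a:sg} holds and $n\ge e^kd$. With probability at least $0.99$,
\begin{equation}\label{eq:spec}
\hR(|AX|)^2\le C_0k\,\|A\|_\op^2\qquad\text{for all matrices $A$ of rank at most }k .
\end{equation}
The same bound holds for $\cR$.
\end{lemma}
\begin{proof}
It suffices to consider $A\in\R^{k\times d}$ with $\|A\|_\op\le1$. With $G\in\R^k$,
\[
\E e^{|AX|^2/(8L)}=\E e^{\langle A\T G,X\rangle/\sqrt{4L}}\le e^L\,\E e^{|G|^2/4}=e^L2^{k/2}.
\]
Set $t=8L(L+2k)$ and $H=(|AX|^2-t)_+/(8L)$. Then $\E e^H\le1+e^{-k}$. Hence $\E H\le e^{-k}$, and \eqref{eq:ru} gives $\cR(|AX|)^2\le t+8L$.

By Chernoff's bound, the sample values satisfy $\sum_iH_i\le ne^{-k}+2dk+5$, except with probability $e^{-2dk-5}$. In that case, \eqref{eq:ru} and $n\ge e^kd$ give $\hR(|AX|)^2\le t+8L(2k+6)\le C_0k/4$. Take a union bound over a $\frac12$-net of the operator norm ball, which has at most $5^{dk}$ elements. Since $A\mapsto\hR(|AX|)$ is a seminorm, its supremum over the ball is at most twice its maximum over the net.
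\end{proof}

For a positive semidefinite matrix $M$, let $\Delta(S)=\tr(M\Pi_{S^\perp})$ measure the part of $M$ that $S$ misses. The next lemma drives all three theorems.

\begin{lemma}\label{lem:progress}
If \eqref{eq:spec} holds, then every call of \texttt{WPC} satisfies, for every such $M$,
\[
\big\||M^{1/2}\Pi_{S^\perp}X|\big\|_w^2\le C_0k\big(\Delta(S)-\Delta(S^+)\big)+C_0\Delta(S^+).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:spec} with $A=\Pi_E$, the eigenvalues of $\Sigma$ on $E$ sum to at most $C_0k$. So each is at most $C_0k$, and every remaining eigenvalue is at most $C_0$. Thus $\Sigma\preceq C_0k\,\Pi_E+C_0\Pi_{(S^+)^\perp}$. The left side of the claim is $\tr(M\Sigma)$, and $\tr(M\Pi_E)=\Delta(S)-\Delta(S^+)$.
\end{proof}

We also need to pass from the sample to the population.

\begin{lemma}\label{lem:gen}
In the setting of Theorem~\ref{thm:main}, with probability at least $0.98$, both \eqref{eq:spec} and the following hold:
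\[
\cR(Y-f)\le\hR(Y-f)+C\qquad\text{for all $S$ with $\dim S\le k^2$ and all }f\in\cL(S).
\]
\end{lemma}
\begin{proof}
Let $s=k^2$. Write $f(x)=g(Ax)$, where $A\in\R^{s\times d}$, $\|A\|_\op\le1$, and $g$ is $1$-Lipschitz with $|g(0)|\le B$. Define
\[
F_{A,g}=\min\big\{|Y-g(AX)|,\ (\rho-|AX|)_+\big\}\le|Y-f| .
\]
Equality holds unless $H=|Y|+B+2|AX|$ exceeds $\rho$. By \eqref{eq:mom},
\[
\big\||Y-f|-F_{A,g}\big\|_{L^2}^2\le\E H^4/\rho^2\le C(B^4+s^2)/\rho^2 .
\]
Taking $\rho=Ce^{k/2}(B^2+s)$ and using \eqref{eq:ru}, we get $\cR(Y-f)\le\cR(F_{A,g})+1$.

Choose a $(1/k)$-net of the matrices $A$ in operator norm. Choose a $1$-net of the functions $g$ in the supremum norm on the ball of radius $\rho$. Rounding the values of $g$ on a $\frac14$-net of that ball shows that the number of pairs can be taken at most $e^N$, where
\[
N=sd\log(3k)+(C\rho)^{s+1}.
\]
For the nearest pair $(A',g')$ we have $|F_{A,g}-F_{A',g'}|\le|(A-A')X|+1$, because $F_{A',g}$ and $F_{A',g'}$ both vanish when $|A'X|\ge\rho$. Split $A-A'$ into $k$ blocks of $k$ rows. On the event \eqref{eq:spec}, Lemma~\ref{lem:spec} then bounds both $\cR$ and $\hR$ of this difference by $\sqrt{C_0}+1$.

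Fix a net element $F$. It takes values in $[0,\rho]$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical and true distribution functions of $F^2$ differ by at most $\theta=e^{-k}\rho^{-2}$, except with probability $2e^{-2n\theta^2}$. Since $\E(F^2-t)_+=\int_t^\infty P(F^2>u)\,du$, formula \eqref{eq:ru} then gives $\cR(F)^2\le\hR(F)^2+1$. If $n\ge\theta^{-2}(N+3)$, this holds on the whole net with probability at least $0.99$. Condition \eqref{eq:n} implies this bound on $n$ for large $C'$. Chaining the inequalities proves the lemma.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Fix $f^*\in\cL(U)$ with $\dim U\le r$, and put $\xi=Y-f^*$. By \eqref{eq:mom}, $\E\xi^4\le C(B^4+r^2)$. Apply Chebyshev's inequality to the sample mean of $e^k(\xi^2-t)_+$, where $t$ attains the minimum in \eqref{eq:ru}. Under \eqref{eq:n}, it gives, with probability at least $0.99$,
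\begin{equation}\label{eq:comp}
\hR(\xi)^2\le\cR(\xi)^2+r .
\end{equation}
We work on this event and the event of Lemma~\ref{lem:gen}.

Take $M=\Pi_U$. The sequence $\Delta(S_j)$ is non-increasing and lies in $[0,r]$. Hence some $j<k$ has $\Delta(S_j)-\Delta(S_{j+1})\le r/k$. Let $w$ be the weights of that round. The function $f^*\circ\Pi_{S_j}$ lies in $\cL(S_j)$, and it differs from $f^*$ at $x$ by at most $|\Pi_U\Pi_{S_j^\perp}x|$. By \eqref{eq:saddle} and Lemma~\ref{lem:progress},
\[
\hR(Y-\hat f)\le\hR(Y-f_j)\le\|\xi\|_w+\big\||\Pi_U\Pi_{S_j^\perp}X|\big\|_w+1\le\hR(\xi)+\sqrt{2C_0r}+1 .
\]
Lemma~\ref{lem:gen} and \eqref{eq:comp} now give $\cR(Y-\hat f)\le\cR(\xi)+C\sqrt r$. Choose $f^*$ within $1$ of the infimum to finish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
A small robust risk controls a function under every translation of length at most $R$.

\begin{lemma}\label{lem:transfer}
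Suppose that Assumption~\ref{a:shift} holds and $k\ge8(L+1)$. For every Borel function $\varphi$ and $|u|\le R$, we have $P\big(|\varphi(X+u)|>\cR(\varphi)\big)\le1/4$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:risk}, the set $\{|\varphi|>\cR(\varphi)\}$ has probability less than $e^{-k}$. So \eqref{eq:shift} bounds the probability in question by $(L+1+k/8)/k\le1/4$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:relu}}]
Put $\tau=\cR(Y-f^*)+\sqrt r$ and $S=\hat S$. We work on the event from the proof of Theorem~\ref{thm:main} for this $f^*$. On it, $\cR(\hat f-f^*)\le C\tau$.

\emph{The space $S$ contains good features.} Let $|u|\le R$. By Lemma~\ref{lem:transfer}, \eqref{eq:mom} and a union bound, there is a point $x$ with $|\Pi_Ux|\le C\sqrt r$ such that $|\hat f-f^*|\le C\tau$ at both $x+u$ and $x+\Pi_Su$. The function $\hat f$ takes the same value at these two points. Removing $x$ from either argument changes $f^*$ by at most $|\Pi_Ux|$. Hence $|f^*(u)-f^*(\Pi_Su)|\le C\tau$.

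Let $V_0=\Pi_SU$ and $g_0=f^*\circ\Pi_S\in\cL(V_0)$. The function $f^*-g_0$ is homogeneous and depends only on $\Pi_{U+V_0}x$. Therefore
\[
|f^*(x)-g_0(x)|\le C\tau k^{-1/2}|\Pi_{U+V_0}x|\qquad\text{for all }x .
\]
Since $2r\le k$, \eqref{eq:spec} gives $\hR(f^*-g_0)\le C\tau$.

\emph{The search finds a good head.} Let $V'$ be a net element within $k^{-1/2}$ of $V_0$. Then $|g_0(x)-g_0(\Pi_{V'}x)|\le|(\Pi_{V_0}-\Pi_{V'})x|$, so $\hR(g_0-g_0\circ\Pi_{V'})\le\sqrt{C_0}$ by \eqref{eq:spec}. Together with \eqref{eq:comp}, this shows that the selected head has $\hR(Y-g)\le C\tau$. By Lemma~\ref{lem:gen}, $\varphi=g-f^*$ has $\cR(\varphi)\le C\tau$.

\emph{The head is accurate pointwise.} Let $W=U+V$ and $|u|\le R$. As before, there is $x$ with $|\varphi(x+u)|\le C\tau$ and $|\Pi_Wx|\le C\sqrt r$. Since $\varphi=\varphi\circ\Pi_W$ is $2$-Lipschitz, $|\varphi(u)|\le C\tau$. By homogeneity of $f^*$, for all $x$,
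\[
|\tilde f(x)-f^*(\Pi_Vx)|\le C\tau|\Pi_Vx|/R .
\]
Also, $f^*(u)-f^*(\Pi_Vu)=\varphi(\Pi_Vu)-\varphi(u)$. Taking $u=R\,\Pi_Wx/|\Pi_Wx|$ gives $|f^*(x)-f^*(\Pi_Vx)|\le C\tau|\Pi_Wx|/R$, a bound that is trivial if $\Pi_Wx=0$. Adding the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
Both assumptions are now in force, and constants depend only on $(r,D,L)$. For polynomials, the constant $\sqrt r$ in Theorem~\ref{thm:main} is replaced by a quantity proportional to the current error. This leads to a contraction.

We use the Vapnik--Chervonenkis inequality \cite{Vershynin}. On a class of sets of VC dimension $v$, with probability at least $1-\delta$, all empirical probabilities are within $C\sqrt{(v+\log(1/\delta))/n}$ of the true ones. Fix a function $h$ and a subspace $S$ of dimension at most $s$, where $s\ge1$. The sets $\{|h-f|\ge\tau\}$, for $f\in\cP(S)$ and $\tau\in\R$, have $v\le Cs^D$. Indeed, each is a union of two non-negativity sets of functions in the span of $h$ and $\cP(S)$.

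\begin{lemma}\label{lem:smallball}
Let $C_1=4\cdot9^D(L+1)$. Let $p$ be a polynomial of degree at most $D$, $W$ a subspace, and $t,\tau>0$. Suppose that $z\mapsto p(X+t\Pi_Wz)$ has $\|\cdot\|_\gamma\ge2\tau$ with probability at least $1/2$. Then
\begin{equation}\label{eq:sb}
P(|p(X)|\ge\tau)\ge\exp\big(-C_1(1+t^2\dim W)\big).
\end{equation}
Consequently, if $p$ has rank at most $s$, where $s\ge1$, then
\begin{equation}\label{eq:sb2}
P\big(|p(X)|\ge cs^{-2D}\|p\|_\gamma\big)\ge e^{-2C_1}.
\end{equation}
On such polynomials of rank at most $4r$, the norms $\|\cdot\|_\gamma$, $\|\cdot\|_{L^2}$ and $\|\cdot\|_{L^4}$ agree up to constant factors.
\end{lemma}
\begin{proof}
Apply the Paley--Zygmund inequality and hypercontractivity conditionally on $X$. They give $\Pr(|p(X+t\Pi_WG)|\ge\tau)\ge\frac12\cdot\frac9{16}\cdot9^{-D}$. Now \eqref{eq:shift} with $\Xi=t\Pi_WG$ proves \eqref{eq:sb}. For \eqref{eq:sb2}, let $p\in\cP(W)$ with $\dim W\le s$, and take $t=s^{-1/2}$. With probability at least $1/2$ we have $|\Pi_WX|\le C\sqrt s$, and then \eqref{eq:affinv} verifies the hypothesis. For bounded rank, \eqref{eq:sb2} gives $\|p\|_\gamma\le C\|p\|_{L^2}$. Finally, \eqref{eq:aff} at $t=0$ and \eqref{eq:mom} give $\|p\|_{L^4}\le C\|p\|_\gamma$.
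\end{proof}

Fix $h\in\cP(U)$ with $\dim U\le2r$. From now on, $\Delta$ is defined by the gradient outer product at scale $\sqrt k$,
\[
M=\E\big[\nabla h(\sqrt k\,G)\nabla h(\sqrt k\,G)\T\big].
\]
The polynomial $z\mapsto\langle\nabla h(\sqrt kz),v\rangle$ has $\|\cdot\|_\gamma=|M^{1/2}v|$. Bound it by \eqref{eq:aff} at $t=0$ and integrate along the segment from $\Pi_Sx$ to $x$. With $C$ independent of $k$, this gives
\begin{equation}\label{eq:lip}
|h(x)-h(\Pi_Sx)|\le\Gamma(x)\ell(x),\qquad \Gamma(x)=C\Big(1+\frac{|\Pi_Ux|+|\Pi_U\Pi_Sx|}{\sqrt k}\Big)^D,\qquad \ell(x)=|M^{1/2}\Pi_{S^\perp}x| .
\end{equation}

\begin{lemma}\label{lem:contract}
There are $k$, $C$ and $c_3\in(0,1)$, depending only on $(r,D,L)$, with the following property. Fix $S$ with $\dim S\le s$, where $s\ge1$. Run \texttt{WPC} with heads $\cP(S)$ on $n\ge C(d+s^D)$ samples of $(X,h(X)+\xi)$, where $\xi\in L^2$ is arbitrary. Then
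\[
\E\Delta(S^+)\le(1-c_3)\Delta(S)+C\nu^2,\qquad \nu=\|\xi\|_{L^2}+\zeta .
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(S)$, and assume $\Delta>0$. The constants $\theta,c_1,c_2,C_2,C_3$ below depend on neither $k$ nor $S$. We choose $k$ large in terms of them.

\emph{Every head has a large robust risk.} Let $f\in\cP(S)$ and $W=\Pi_SU+\Pi_{S^\perp}U$. Then $U\subseteq W$, $\dim W\le4r$, and $\Pi_W$ commutes with $\Pi_S$. Put $\theta^2=1/(8rC_1)$ and $q(z)=(h-f)(x+\theta\sqrt k\,\Pi_Wz)$. Since $\Pi_{S^\perp}\nabla f=0$,
\[
\Pi_{S^\perp}\nabla q(z)=\theta\sqrt k\;\Pi_{S^\perp}\nabla h(x+\theta\sqrt k\,z).
\]
Suppose that $|\Pi_Ux|\le\sqrt k$. For large $k$, this has probability at least $1/2$ under $P$. Apply \eqref{eq:affinv}, with $a=x/\sqrt k$ and $t=\theta$, to each coordinate of $z\mapsto\Pi_{S^\perp}\nabla h(\sqrt kz)$. These coordinates lie in $\cP(U)$, and their squared norms sum to $\Delta$. Since $D\|q\|_\gamma^2\ge\E|\nabla q(G)|^2$, we get $\|q\|_\gamma\ge2c_1\sqrt{k\Delta}$. By \eqref{eq:sb}, for large $k$,
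\[
P\big(|h-f|\ge c_1\sqrt{k\Delta}\big)\ge e^{-C_1-k/2}\ge2e^{-k}.
\]
The VC inequality and Lemma~\ref{lem:risk} then give, with probability at least $0.99$,
\begin{equation}\label{eq:large}
\hR(h-f)\ge c_1\sqrt{k\Delta}\qquad\text{for all }f\in\cP(S).
\end{equation}

\emph{The worst-case weights inflate the missing features.} By \eqref{eq:mom} and H\"older's inequality,
\[
\|\Gamma^2\ell\|_{L^{2k}}\le\|\Gamma\|_{L^{8k}}^2\|\ell\|_{L^{4k}}\le C\sqrt{k\Delta},
\]
with $C$ independent of $k$. Use the empirical version of \eqref{eq:ru}, with $q=2k$ and $q=2$, and Markov's inequality. With probability at least $0.8$,
\begin{equation}\label{eq:two}
\hR(\Gamma^2\ell)\le C_2\sqrt{k\Delta},\qquad \hR(\xi)^2\le10e^k\|\xi\|_{L^2}^2 .
\end{equation}
So \eqref{eq:spec}, \eqref{eq:large} and \eqref{eq:two} hold together with probability more than $1/2$. Assume that they do, and that $\Delta\ge C_3e^k\nu^2$ with $C_3$ large. Taking $g=h\circ\Pi_S$ in \eqref{eq:saddle} gives
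\[
\|h-h\circ\Pi_S\|_w\ge c_1\sqrt{k\Delta}-2\hR(\xi)-\zeta\ge\tfrac12c_1\sqrt{k\Delta}.
\]
By \eqref{eq:lip} and Cauchy--Schwarz, $\|h-h\circ\Pi_S\|_w^2\le\hR(\Gamma^2\ell)\,\|\ell\|_w$. Hence $\|\ell\|_w^2\ge c_2k\Delta$, where $c_2=c_1^4/(16C_2^2)$. We may decrease $c_2$ so that $c_2\le1$.

\emph{The principal components capture them.} Lemma~\ref{lem:progress} now gives
\[
c_2k\Delta\le C_0k\big(\Delta-\Delta(S^+)\big)+C_0\Delta .
\]
For $k\ge2C_0/c_2$, it follows that $\Delta(S^+)\le(1-2c_3)\Delta$, where $c_3=c_2/(4C_0)$. We always have $\Delta(S^+)\le\Delta$. Thus $\E\Delta(S^+)\le(1-c_3)\Delta$ if $\Delta\ge C_3e^k\nu^2$. Otherwise, $\Delta(S^+)\le(1-c_3)\Delta+C_3e^k\nu^2$.
\end{proof}

\begin{lemma}\label{lem:prune}
If $F$ and $f^*$ have degree at most $D$ and $f^*$ has rank at most $r$, then $\|\mathrm{Prune}(F)-f^*\|_\gamma\le(1+\sqrt D)\|F-f^*\|_\gamma$.
\end{lemma}
\begin{proof}
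Let $f^*\in\cP(U_*)$ with $\dim U_*\le r$. Use the Gaussian Poincar\'e inequality on $V^\perp$, then the choice of $V$, and then Lemma~\ref{lem:poly}:
\[
\|F-\mathrm{Prune}(F)\|_\gamma^2\le\E|\Pi_{V^\perp}\nabla F(G)|^2\le\E|\Pi_{U_*^\perp}\nabla(F-f^*)(G)|^2\le D\|F-f^*\|_\gamma^2 .\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:poly}}]
Fix $k$ as in Lemma~\ref{lem:contract}. Until $J$ is chosen, the constants in the error bounds do not depend on $J$. Condition on the history before iteration $t$. Put $h=f^*-F_t$, which has rank at most $2r$, and let $\xi=Y-f^*$ and $\nu=\|\xi\|_{L^2}+\epsilon$. The labels in this iteration are $h+\xi$.

Lemma~\ref{lem:poly} gives $\tr M\le C\|h\|_\gamma^2$. Applying Lemma~\ref{lem:contract} $J$ times with $s=Jk$, we obtain
\[
\E\Delta(S_J)\le C\big((1-c_3)^J\|h\|_\gamma^2+\nu^2\big).
\]
Let $h_0=h\circ\Pi_{S_J}$. By \eqref{eq:lip} and \eqref{eq:mom}, $\|h-h_0\|_{L^2}^2\le C\Delta(S_J)$. The same bound holds for $\|h-h_0\|_\gamma^2$, because $h-h_0$ has rank at most $4r$.

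Let $\|\cdot\|_{\rm emp}$ be the root mean square over the batch used in Step 4. Let $\Omega_t$ be the event that $\|p\|_\gamma\le CJ^{2D}\|p\|_{\rm emp}$ for all $p\in\cP(S_J)$. By \eqref{eq:sb2} and the VC inequality, it has probability at least $1-1/(20T)$ if $n\ge C(J^D+\log T)$. Least squares is an orthogonal projection, so $\|\hat h-h_0\|_{\rm emp}\le\|h-h_0+\xi\|_{\rm emp}$. This batch is independent of $S_J$, and $F_t+\hat h-f^*=\hat h-h$. Lemma~\ref{lem:prune} therefore gives
\[
\E\big[\|F_{t+1}-f^*\|_\gamma^2\,\mathbf 1_{\Omega_t}\big]\le CJ^{4D}\big((1-c_3)^J\|F_t-f^*\|_\gamma^2+\nu^2\big).
\]
Choose $J$ so that $CJ^{4D}(1-c_3)^J\le1/4$. With $\Omega=\bigcap_{t<T}\Omega_t$, induction yields
\[
\E\big[\|F_T-f^*\|_\gamma^2\,\mathbf 1_\Omega\big]\le4^{-T}\|f^*\|_\gamma^2+C\nu^2\le C\nu^2 .
\]
The last step uses $\|f^*\|_\gamma\le C\|f^*\|_{L^2}\le C(1+\nu)$ and $2^{-T}\le\epsilon\le\nu$. Since $\Pr(\Omega)\ge0.95$, Markov's inequality proves the bound for $\|\cdot\|_\gamma$. Lemma~\ref{lem:smallball} transfers it to $L^4$.
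\end{proof}

\section{Consequences for covariate shift}\label{sec:app}
Theorems~\ref{thm:relu} and \ref{thm:poly} also apply to test covariates $X'$ that have no density with respect to the training law. Suppose that $\E X'X'^{\mathsf T}\preceq K^2I$ and $|Y-f^*(X)|\le\sigma$. On the event of Theorem~\ref{thm:relu},
\[
\E\big(\tilde f(X')-f^*(X')\big)^2\le CK^2\,r(r+\sigma^2)/k .
\]
Similarly, suppose that $\E\langle v,X'\rangle^{2D}\le K^{2D}$ for all unit vectors $v$. Then \eqref{eq:aff} bounds the root mean square of $F_T(X')-f^*(X')$ by $C(1+K)^D\|F_T-f^*\|_\gamma$. Each bound holds for all such test laws at once.

We now return to the formulation of \cite{CBG}. Take as features the monomials of degree at most $D$ on an $r$-dimensional subspace $V$. For $\lambda\in[0,1]$, their bi-level problem is
\begin{equation}\label{eq:cbg}
\min_{\dim V=r}\ \Psi(V):=\E Z_V+\lambda\|(Z_V-\E Z_V)_+\|_{L^2},\qquad Z_V=(Y-f_V)^2,\qquad f_V=\arg\min_{f\in\cP(V)}\E(Y-f)^2 .
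\end{equation}

\begin{corollary}\label{cor:bilevel}
In the setting of Theorem~\ref{thm:poly}, suppose that $\E Y^4<\infty$. There is $C=C(r,D,L)$ such that, with probability at least $0.9$, the subspace returned by Algorithm~\ref{alg:poly} satisfies $\Psi(\hat V)\le C\big(\inf_V\Psi(V)+\epsilon^2\big)$.
\end{corollary}
\begin{proof}
Let $N(F)^2$ be the mean-semideviation risk of $F^2$. This risk is a supremum of expectations \cite{SDR}, so $N$ is a seminorm. It satisfies $\|F\|_{L^2}\le N(F)\le\sqrt2\|F\|_{L^4}$. Choose $V_*$ within $\epsilon^2$ of the infimum, and put $f^*=f_{V_*}$ and $\eta=\Psi(V_*)^{1/2}+\epsilon$. Theorem~\ref{thm:poly} gives $\|F_T-f^*\|_{L^4}\le C\eta$.

The polynomial $f_{\hat V}-F_T$ is the $L^2$ projection of $Y-F_T$ onto $\cP(\hat V)$. So its $L^2$ norm is at most $C\eta$, and by Lemma~\ref{lem:smallball} so is its $L^4$ norm. Hence $N(Y-f_{\hat V})\le N(Y-f^*)+\sqrt2\|f^*-f_{\hat V}\|_{L^4}\le C\eta$.
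\end{proof}

\section{Conclusion}
In robust feature learning, the covariance of the worst-case distribution reveals the features that the current model lacks. For sub-Gaussian covariates, this gives an additive global guarantee from a sample of size linear in the dimension. When translations are also cheap in relative entropy, it gives learners for homogeneous Lipschitz functions and low-rank polynomials that need no Gaussian structure. Our methods use batches, and their constants are far too large for the bounds to be of practical use. It remains open whether a fully online method in the spirit of \cite{CBG} can achieve the same guarantees, and how much the constants can be reduced.

\begin{thebibliography}{99}\small
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. {\em Journal of Machine Learning Research}, 22, 2021.
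\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In {\em STOC}, 1994.
\bibitem{CLKD} G.~Cao, S.~Li, S.~Karmalkar, and J.~Diakonikolas. Robust learning of a group DRO neuron. {\em arXiv:2601.18115}, 2026.
\bibitem{CKKMS} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and K.~Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In {\em COLT}, 2024.
\bibitem{CKM} S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. In {\em FOCS}, 2021.
\bibitem{CM} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. In {\em COLT}, 2020.
\bibitem{CBG} X.~Chen, K.~Balasubramanian, and S.~Ghadimi. Stochastic nested compositional bi-level optimization for robust feature learning. {\em arXiv:2307.05384}, 2023.
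\bibitem{DLB} A.~Damian, J.~D. Lee, and J.~Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. {\em arXiv preprint}, 2025.
\bibitem{DLS} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. In {\em COLT}, 2022.
\bibitem{DDV} L.~De Lathauwer, B.~De Moor, and J.~Vandewalle. A multilinear singular value decomposition. {\em SIAM Journal on Matrix Analysis and Applications}, 21(4), 2000.
\bibitem{DIKR} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. {\em arXiv preprint}, 2025.
\bibitem{DIKZ} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. {\em arXiv preprint}, 2025.
\bibitem{DKM} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. {\em arXiv:2610.41961}, 2026.
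\bibitem{Janson} S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LKDD} S.~Li, S.~Karmalkar, I.~Diakonikolas, and J.~Diakonikolas. Learning a single neuron robustly to distributional shifts and adversarial label noise. In {\em NeurIPS}, 2024.
\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Annals of Probability}, 18(3), 1990.
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. {\em Journal of Risk}, 2(3), 2000.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. {\em Lectures on Stochastic Programming: Modeling and Theory}. SIAM, 2021.
\bibitem{Vershynin} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZWFL} B.~Zhang, Z.~Wang, H.~Fu, and J.~D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. {\em arXiv preprint}, 2025.
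\bibitem{ZPB} A.~Zweig, L.~Pillaud-Vivien, and J.~Bruna. On single-index models beyond Gaussian data. In {\em NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{A barrier to improving the additive term}\label{sec:sq}
A statistical query algorithm with tolerance $\vartheta$ submits functions $\phi$ with values in $[-1,1]$ and receives $\E\phi(X,Y)$ to within $\vartheta$. We show that such algorithms cannot efficiently improve the order $\sqrt r$ in Theorem~\ref{thm:main}. Since $\cR\ge\|\cdot\|_{L^2}$, the statement applies at every level $k$. It says nothing about algorithms outside this model. The proof uses the orthogonality argument of \cite{BFJKMR}.

\begin{proposition}
There are absolute constants $L$ and $r_0$ such that the following holds for $r\ge r_0$ and $d\ge2r^2$. There is a family of laws satisfying Assumption~\ref{a:sg}, in each of which $|Y|\le\sqrt r$ and $Y=f^*(X)$ for a $1$-Lipschitz $f^*$ of rank at most $r$ with $f^*(0)=0$. If an algorithm makes $q$ queries and, on each law, returns $f$ with $\E(Y-f)^2<r/40$ with probability at least $1/2$, then
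\[
q\vartheta^{-2}+64\ge2^{-r-1}\big(d/(2r)\big)^{r/20}.
\]
\end{proposition}
\begin{proof}
Let $m=\lfloor r/20\rfloor$. A Hamming ball of radius $m$ has at most $2^{0.29r}$ points. For large $r$, the Gilbert--Varshamov bound gives a linear code $\mathcal C_+\subseteq\mathbb F_2^r$ of dimension $\lceil r/2\rceil$ whose dual distance exceeds $m$. By counting, it has a coset $\mathcal C_-$ at Hamming distance $b^2>m$ from it. View both sets inside $\{\pm1\}^r$. The function
\[
g(z)=\tfrac12\big(\mathrm{dist}(z,\mathcal C_-)-\mathrm{dist}(z,\mathcal C_+)\big)
\]
is $1$-Lipschitz, vanishes at $0$, and equals $\pm b$ on $\mathcal C_\pm$. Here $r/20\le b^2\le r$.

For a set $I$ of $r$ coordinates, define $P_I$ as follows. Draw a uniform sign $\eta$, draw $X_I$ uniformly from $\mathcal C_\eta$, and fill the other coordinates with independent signs. Set $Y=g(X_I)=\eta b$. Given $\eta$, any $m$ coordinates of $X_I$ are independent uniform signs. So the moments of $\langle v,X_I\rangle$ up to order $m$ are those of a Rademacher sum. Higher moments are controlled by $|\langle v,X_I\rangle|\le\sqrt r|v|$. Hence Assumption~\ref{a:sg} holds with an absolute $L$.

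Choose a prime $p\in[d/(2r),d/r]$, and regard $\{1,\dots,r\}\times\mathbb F_p$ as a set of coordinates. Let $I$ range over the graphs of polynomials of degree at most $m$. This gives $p^{m+1}\ge(d/(2r))^{r/20}$ sets, any two of which share at most $m$ coordinates.

Let $P_0$ make $X$ and $\eta$ independent and uniform, with $Y=\eta b$, and put $\Lambda_I=dP_I/dP_0\le2^r$. Take $I\ne I'$ and condition on $\eta$ and $X_{I\cap I'}$. Under $P_0$, the variables $\Lambda_I$ and $\Lambda_{I'}$ are then independent, each with mean $1$. So the functions $\Lambda_I-1$ are orthogonal in $L^2(P_0)$, with squared norms at most $2^r$. By Bessel's inequality, $\E_{P_0}\phi$ is a valid answer to $\phi$ for all but $2^r\vartheta^{-2}$ of the laws.

Fix the algorithm's random seed and answer every query in this way. Clip its output $f$ to $[-b,b]$, which does not increase the error. The function $(Y-f)^2/(4b^2)$ takes values in $[0,1]$ and has mean at least $1/4$ under $P_0$. Its mean is therefore below $1/8$ for at most $64\cdot2^r$ of the laws. Against the oracle that answers with $\E_{P_0}\phi$ whenever this is valid, the algorithm thus succeeds on at most $2^r(q\vartheta^{-2}+64)$ laws. Averaging over the seed proves the claim.
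\end{proof}

\end{document}
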